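\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\numberwithin{algorithm}{section}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Limited Precision Does Not Make Quickhull Quick}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Barber, Dobkin and Huhdanpaa conjectured in 1996 that Quickhull is fast whenever its $n$ input points have $O(\log n)$ bits of precision. We show that the conjecture fails by a polynomial factor in every fixed dimension $d \geq 3$, on integer points in general position. This holds for each of six standard ways to make the choices that the algorithm leaves open, starting from a simplex of maximum volume and, for $d=3$, listing new facets in cyclic order. In three dimensions Quickhull can create $\Omega(n^2)$ facets. For $d \geq 4$ it can create $\Omega(n^{\lfloor d/2 \rfloor})$ facets while the hull has only $O(\log n)$ vertices.
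\end{abstract}

\section{Introduction}

Given a set $P$ of $n$ points in $\mathbb{R}^d$, the convex hull problem asks for the facets of the polytope $CH(P)$. We write $v$ for the number of vertices of this polytope and treat $d$ as a constant.

Quickhull~\cite{Barber96} is among the most widely used algorithms for this problem. Its guarantees depend on the work being well balanced. This is so for its running time, and Koopman and Scholz~\cite{Koopman25} rely on balance to obtain a good bound on its forward error in the plane. They measure errors relative to the largest coordinate. On that scale the classical quadratic inputs are artificial: their coordinates grow exponentially, so at a resolution of $b$ bits all but $O(b)$ of the points coincide. Do bad inputs still exist when the precision is limited?

Barber, Dobkin and Huhdanpaa conjectured that they do not~\cite[Section~3]{Barber96}. Their conjecture states that, for input of precision $O(\log n)$, the worst-case complexity of Quickhull is
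\begin{equation}\label{eq:conj}
    O(n \log v) \quad \text{for } d \leq 3, \qquad
    O(n f_v / v) \quad \text{for } d \geq 4,
\end{equation}
where $f_v = \Theta(v^{\lfloor d/2 \rfloor})$ is the maximum number of facets of a polytope with $v$ vertices. For integer coordinates in the plane this is correct up to a logarithmic factor (Example~\ref{ex:plane}). We show that it is far from correct in every higher dimension.

Quickhull leaves open which facet receives a point, and which facet is handled next. A counterexample that makes these choices maliciously would say little, so we fix the rules first and then construct the input. Points go to the first facet they are above (\emph{first fit}) or to the facet they are farthest above (\emph{best fit}). Facets are taken from a queue, from a stack, or farthest point first. The algorithm starts from a simplex of maximum volume. Subsection~\ref{subsec:quickhull} gives the precise model. Our contributions are the following, all for points in general position with integer coordinates of $O(\log n)$ bits.

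\begin{itemize}
    \item For $d = 3$, each of the six combinations can be made to create $\Omega(n^2)$ facets (Theorems~\ref{thm:best} and~\ref{thm:first}). For first fit we assume that new facets are listed counterclockwise around the new vertex.
    \item For $d \geq 4$, each of the six combinations can be made to create $\Omega(n^{\lfloor d/2 \rfloor})$ facets while $v = O(\log n)$, in which case \eqref{eq:conj} is nearly linear. For the stack and for farthest-first we even have $v \leq d+3$ (Theorems~\ref{thm:hide} and~\ref{thm:queue}).
    \item For best fit, every $d \geq 3$, and every deterministic comparison-based choice of the next facet, the worst-case number of facets created is $\Theta(n^{\lceil d/2 \rceil})$. No insertion order at any precision does worse (Theorem~\ref{thm:best}).
    \item Choosing the next facet uniformly at random does not restore \eqref{eq:conj}. With high probability, the bound of $\Omega(n^{\lfloor d/2 \rfloor})$ facets still holds for $d \geq 4$. For $d=3$, scanning the new facets takes $\Omega(n^2)$ tests (Theorems~\ref{thm:queue} and~\ref{thm:tests}).
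\end{itemize}

Except for the very last one, these bounds count facets, so a faster data structure cannot remove them.

\section{Background}

\subsection{Quickhull}\label{subsec:quickhull}

A point is \emph{above} a facet $F$ of a polytope if it lies in the open halfspace bounded by the hyperplane of $F$ that misses the polytope. Distance to $F$ means distance to that hyperplane. A \emph{ridge} is a face of dimension $d-2$. Quickhull, Algorithm~\ref{alg:quickhull}, grows a polytope $Q$ and stores each remaining point in the \emph{outside set} of one facet that it is above.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
    \Require $P$: set of points in $\mathbb{R}^d$.
    \Ensure $Q = CH(P)$.
    \State Let $Q$ be a simplex of maximum volume with vertices in $P$.
    \State Assign each other point to a facet it is above, or discard it if there is none.
    \While{some facet has a nonempty outside set}
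        \State Select such a facet $F$.
        \State Let $p$ be the point in the outside set of $F$ that is farthest from $F$.
        \State Delete the facets that $p$ is above.
        \State For each ridge $R$ between a deleted and a surviving facet, create $CH(R \cup \{p\})$.
        \For{each $x \neq p$ in the outside set of a deleted facet}
            \State Assign $x$ to a new facet it is above, or discard it if there is none.
        \EndFor
    \EndWhile
\end{algorithmic}
\caption{Quickhull in $\mathbb{R}^d$.}
\label{alg:quickhull}
\end{algorithm}

We call one iteration of the main loop a \emph{step}, and say that it \emph{processes} $p$. The vertices of the first simplex also count as processed. The following fact from~\cite{Barber96} shows that discarded points lie in $Q$.

\begin{lemma}\label{lem:new}
    A point that is above a deleted facet and outside the new polytope is above a new facet.
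\end{lemma}

\begin{proof}
    The barycentre of the deleted facet is interior to the new polytope. The segment from there to the point leaves the new polytope above the deleted facet, so not through a facet of the old polytope.
\end{proof}

Three rules complete the algorithm.

\paragraph{Listing rule.} The facets created at the start, or in one step, are appended to a list in some order. The \emph{history} of a run records the facets selected, the points processed and the oriented facets created so far, with points named by their input labels. We allow the order to be any deterministic function of the history.

\paragraph{Assignment rule.} \emph{First fit} assigns a point to the first new facet in the list that it is above. This is the rule in the pseudocode of~\cite{Barber96}. \emph{Best fit} assigns it to the new facet that it is farthest above. At the start all facets count as new.

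\paragraph{Schedule.} Among the facets with nonempty outside set, the \emph{queue} selects the earliest in the list and the \emph{stack} selects the latest. \emph{Farthest-first} selects the facet whose farthest point has the largest distance. All three are \emph{comparison schedules}: deterministic functions of the history, the labels in each outside set, and the order of the distances from the points to their own facets. The \emph{random} schedule selects uniformly.

\medskip
A step creates one facet for each facet of the vertex figure at $p$, a $(d-1)$-polytope with fewer than $n$ vertices. By the upper bound theorem~\cite{McMullen70} there are $O(n^{\lfloor (d-1)/2 \rfloor})$ of these. So every run creates $O(n^{\lceil d/2 \rceil})$ facets.

\subsection{Limited Precision}

An \emph{input of logarithmic precision} is a set of $n$ points in general position whose coordinates are integers of $O(\log n)$ bits, with a constant that depends only on $d$. Our theorems give such an input for every large $n$. It suffices to construct $\Theta(n)$ points, since we can pad with points inside the first simplex.

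\begin{example}\label{ex:plane}
    In the plane limited precision does help, by an area argument in the style of~\cite{Overmars80}. Start from the left-most and right-most points. Consider a recursive call with segment $pq$, outside set $S$ and farthest point $r$. The polygon $K = CH(S \cup \{p,q\})$ lies in the parallelogram bounded by $pq$, its parallel through $r$, and the vertical lines through $p$ and $q$. The triangle $prq$ therefore covers at least half of $K$, and the polygons of the next calls avoid its interior. A lattice polygon has area at least $1/2$. So on $b$-bit integers the recursion has depth $O(b)$ and takes $O(nb)$ time.
\end{example}

Our constructions use a bounded number of small parameters. We write $\epsilon_1 \gg \dots \gg \epsilon_c > 0$ to say that each is sufficiently small given $n$ and the earlier ones. A \emph{test} is the sign of the orientation determinant of $d+1$ points, of the difference of two simplex volumes, or of the difference of two distances from points to hyperplanes spanned by points. A run is \emph{strict} if every test that decides its course is nonzero.

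\begin{lemma}\label{lem:precision}
    Let the coordinates of $n$ points be rational functions of bounded degree in $\epsilon_1 \gg \dots \gg \epsilon_c$, with integer coefficients of $O(\log n)$ bits and $c$ bounded. Then there is an input of logarithmic precision on which every nonzero test has the same outcome. In particular, strict runs are unchanged.
\end{lemma}

\begin{proof}
    After squaring and clearing denominators, a test is the sign of a polynomial of bounded degree in the $\epsilon_i$ with integer coefficients of size $n^{O(1)}$. For $\epsilon_1 \gg \dots \gg \epsilon_c$ this is the sign of its lexicographically dominant term. That term already outweighs the others for $\epsilon_i = n^{-C^i}$, with $C$ a large constant.

    Now all coordinates are rationals of $O(\log n)$ bits, so every nonzero test polynomial has absolute value at least $n^{-O(1)}$. Its sign survives moving each point by $n^{-C'}$, for a constant $C'$. Move the points one at a time, by less than this, to a grid of spacing $n^{-C''}$. For large $C''$ we can avoid the $O(n^d)$ proper affine subspaces spanned by earlier points. Finally, scale the grid to $\mathbb{Z}^d$.
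\end{proof}

We also choose some numbers \emph{generically}, meaning off the zero sets of $n^{O(1)}$ nonzero polynomials of bounded degree. A grid with $n^{O(1)}$ values per variable contains such a choice, so this also costs $O(\log n)$ bits.

\section{Building Blocks}

Most of our inputs lie just outside a simplex. We first describe what Quickhull sees there. We then give a block that delays a point, and a block that builds many facets in few rounds. Throughout this section the assignment rule is first fit or best fit.

\subsection{Points Near a Simplex}

Let $\Delta$ be a simplex with the origin in its interior. A facet $X$ of $\Delta$ has an equation $\langle \nu_X, x \rangle = 1$ and lies at distance $\rho_X = 1/|\nu_X|$ from the origin. By moving the origin we can give the $\rho_X$ any ratios. For $x \in \partial\Delta$ and $h \geq 0$, the point with \emph{foot} $x$ and \emph{height} $h$ is
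\[
    [x,h] := \frac{x}{1 - \epsilon h}.
\]
The parameter $\epsilon$ is chosen after the origin, the feet and the heights. The vertices of $\Delta$ are input points of height $0$, and no other foot is a vertex. Hence Quickhull starts from $\Delta$ when $\epsilon$ is small.

Let $S$ be a set of such points that includes the vertices of $\Delta$. Over each facet $X$, take the upper hull of the pairs $(x,h)$ from $S$ with $x \in X$. We call its full-dimensional pieces the \emph{cells over $X$}. A cell $F$ lies on the graph of an affine function $\phi_F$ on $X$.

\begin{lemma}\label{lem:lift}
    For small $\epsilon$, the facets of $CH(S)$ correspond to the cells. Let $F$ be a cell over $X$. If $x \notin X$, then $[x,h]$ is strictly below $F$. If $x \in X$, its signed distance above $F$ is
    \[
        (1 + O(\epsilon))\, \epsilon \rho_X\, (h - \phi_F(x)).
    \]
\end{lemma}

\begin{proof}
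    Extend $\phi_F$ to a linear function on $\mathbb{R}^d$, identify it with a vector, and put $\nu = \nu_X - \epsilon \phi_F$. Then
    \[
        \langle \nu, [x,h] \rangle - 1 = \frac{\langle \nu_X, x \rangle - 1 + \epsilon (h - \phi_F(x))}{1 - \epsilon h}.
    \]
    Here $\langle \nu_X, x \rangle \leq 1$, with equality exactly for $x \in X$. This shows that $\langle \nu, \cdot \rangle = 1$ defines a facet, and it gives the distances. The radial projections of these facets cover $\partial\Delta$, so there are no others.
\end{proof}

We call $h - \phi_F(x)$ the \emph{gap}. No two facets of $CH(S)$ are parallel, as their outer normals are close to those of $\Delta$. A linear map $A$ multiplies distances to a hyperplane with normal $\nu$ by $|\nu| / |A^{-T}\nu|$. So a generic $A$ close to the identity breaks all ties between distances to different facets, and it changes no nonzero test. We apply such a map tacitly before using Lemma~\ref{lem:precision}.

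An \emph{arc} is a set of points whose feet lie on a segment in $\partial\Delta$ and whose heights follow a strictly concave parabola. A \emph{chord} joins two consecutive processed points of the arc, where the two ends of the parabola count as processed.

\begin{lemma}\label{lem:arc}
    If a facet contains a chord, the gap along the parabola is positive between the ends of the chord, largest halfway, and negative outside. Points with feet on the segment that are above exactly the facets containing this chord, and that are assigned in the same step, all go to the same facet.
\end{lemma}

\begin{proof}
    The gap is a concave quadratic that vanishes at the ends of the chord. For first fit the second claim is immediate. For best fit, note that the points lie in the plane spanned by the origin and the segment. On this plane, the signed distances to two facets containing the chord are affine functions that vanish on the same line. They are therefore proportional, also after applying $A$.
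\end{proof}

\subsection{Chains}

Let $X$ be a facet of $\Delta$, let $\tau$ be a proper face of $X$ of dimension at least $1$, and let $\tau'$ be the face spanned by the other vertices of $X$. Write $x_\tau$, $x_{\tau'}$ for their barycentres. The \emph{chain of length $J$ in $X$ towards $\tau$} is the arc
\[
    z_j = \left[\, x_\tau + 2^{-j}(x_{\tau'} - x_\tau),\ 2^{-j}(1 - 2^{-j}) \,\right], \qquad j = 1, \dots, J,
\]
with ends $x_\tau$ and $z_0 = x_{\tau'}$. We only use $J = O(\log n)$. A \emph{cargo} is a set of points of sufficiently small positive height with foot $x_\tau$. If $\tau$ is a ridge, their feet may be anywhere in its relative interior.

\begin{lemma}\label{lem:chain}
    Let the outside set of $X$ consist of a chain and a cargo. As long as no other point with a foot in $X$ is processed, the steps over $X$ process $z_1, \dots, z_J$ in this order. After each of them, the rest of the chain and the whole cargo form the outside set of one new facet, which contains $\tau$.
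\end{lemma}

\begin{proof}
    Let $\sigma_0 = X$, and for $j \geq 1$ let $\sigma_j$ be spanned by $\tau$ and $z_j$. We show by induction that after $j$ steps every facet over $X$ contains a chord, and that those containing the chord $x_\tau z_j$ are those containing $\sigma_j$.

    By Lemma~\ref{lem:arc} the remaining chain points are above exactly these facets, and $z_{j+1}$ is the farthest. The gap of a cargo point is its height, which is smaller. So $z_{j+1}$ is processed. Each new facet arises from a deleted one by replacing a vertex of $\sigma_j$ with $z_{j+1}$. It contains $z_{j+1}z_j$ if that vertex is in $\tau$, and $x_\tau z_{j+1}$ otherwise.

    For a facet $F$ containing a chord $z_{l+1}z_l$ we have $\phi_F(x_\tau) > 0$. As $\phi_F \geq 0$ on $\tau$, it is positive on the relative interior of $\tau$, so the cargo is below $F$. The cargo is thus above the same new facets as the rest of the chain. If $\tau$ is a ridge there is only one such facet. Otherwise Lemma~\ref{lem:arc} keeps the points together.
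\end{proof}

\subsection{Rims}

Let $k = 2^L$. A \emph{rim} on the edge between two points $r_0$ and $r_k$ is an arc $r_1, \dots, r_{k-1}$ whose feet divide the segment between the feet of $r_0$ and $r_k$ evenly. The height of $r_i$ exceeds the linear interpolation of the two end heights by $\delta\, i(k-i)$. The parameter $\delta$ is chosen after all other heights. The cells of the processed points other than rim points are called \emph{coarse}.

\begin{lemma}\label{lem:rim}
    Suppose that each coarse cell contains exactly $d$ points, and that the rims under consideration lie on pairwise disjoint coarse edges. Then the facets are obtained from the coarse cells by replacing each edge that carries a rim with one of its chords, in all possible ways. An unprocessed rim point is above the facets that contain its chord and strictly below all others.
\end{lemma}

\begin{proof}
    On a simplex, an affine function can be prescribed independently on disjoint edges and at the remaining vertices. So each choice of chords in a coarse cell $F$ gives an affine function within $O(\delta)$ of $\phi_F$. By concavity it lies on or above the processed points of the rims in $F$. For small $\delta$ it lies strictly above the coarse points outside $F$, and above the rims whose edge is not in $F$. These choices are therefore cells, and they cover $F$. Lemma~\ref{lem:arc} gives the last claim.
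\end{proof}

Consequently a rim that starts in one outside set, and is not disturbed by other steps, is processed by bisection. A step takes the points over one chord, processes the middle one, and leaves each half in one new facet. It deletes no facet containing another chord of that rim. The bisection has $L$ levels.

\section{Complexity of Quickhull}

\subsection{Best Fit}

Our first construction is a cone whose lid is almost flat. Best fit keeps all points on the side of the cone, so the order of processing is decided there. The cost is decided on the lid, by bits that the schedule has not seen.

\begin{theorem}\label{thm:best}
    Let $d \geq 3$. For best fit, any listing rule and any comparison schedule, there are inputs of logarithmic precision on which Quickhull creates $\Omega(n^{\lceil d/2 \rceil})$ facets.
\end{theorem}

\begin{proof}
    Let $k > 2d$ be even, $\alpha = 1/(4dk)$ and $\gamma(t) = (t, t^2, \dots, t^{d-1})$. Choose two clusters of $k$ generic parameters, one in $[0,\alpha]$ and one in $[1, 1+\alpha]$. The input consists of $o = (0, \dots, 0, -1)$ and the points
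    \[
        p_t = \left( \gamma(t),\ \eta\,(j_t + \zeta t^d) \right),
    \]
    where $\zeta \gg \eta$ and the integers $j_t \in \{0, \dots, k\}$ are chosen below. The term $\zeta t^d$ puts the points in general position, since its coefficient in a determinant without $o$ is a Vandermonde determinant.

    Call a facet a \emph{side} if it contains $o$. The sides correspond to the facets of the cyclic polytope spanned by the processed $\gamma(t)$. For a set $S$ of $d-1$ parameters write $\pi_S(t) = \prod_{s \in S}(t-s)$, which is an affine function of $\gamma(t)$. As $\eta \to 0$, the distance from $p_t$ to the hyperplane through $o$ and the $p_s$, $s \in S$, tends to $|\pi_S(t)| / N_S$. Here $N_S \geq 1$ is the norm of the coefficient vector of $\pi_S$. As $|S| \geq 2$, these limits have different zero sets for different pairs $(t,S)$ with $t \notin S$. By genericity they are positive and distinct. In the same way the simplex of maximum volume is unique, contains $o$, and does not depend on the $j_t$. All distances to facets other than sides are $O(\eta)$.

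    We claim that every unprocessed point is always assigned to a side. The point $\gamma(t)$ lies outside the cyclic polytope of the others, so $p_t$ is above a side at the start. When its side is deleted, Lemma~\ref{lem:new} in dimension $d-1$ shows that it is above a new side. In both cases best fit prefers a side to any other facet.

    So every point is eventually processed. Moreover, the outside sets and the order of the distances do not depend on the $j_t$ of unprocessed points, and neither does the history. We may therefore fix $j_t$ at the moment that $p_t$ is chosen for processing. We set $j_t = 0$ until one cluster, call it $B$, has $k/2$ processed points. The remaining points of $B$ also get $0$. The remaining points of the other cluster, at least $k/2$ of them, get $1, 2, 3, \dots$ in the order in which they are processed.

    Consider the step that processes $p_a$ with $j_a \geq 1$. Let $S$ consist of $\lfloor (d-1)/2 \rfloor$ disjoint pairs of consecutive processed parameters in $B$. If $d$ is even, also include the processed parameter of $B$ farthest from $a$, and choose pairs that avoid it. There are $\Omega(k^{\lfloor (d-1)/2 \rfloor})$ such sets. For each of them $\pi_S$ has the same sign at all processed parameters outside $S$.

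    For $\zeta = 0$, the hyperplane through $p_a$ and the $p_s$, $s \in S$, has last coordinate $\eta j_a \pi_S(t) / \pi_S(a)$ over $\gamma(t)$. It passes strictly above $o$ and above the other processed points with $j_t = 0$. If $0 < j_t < j_a$, then $|t - a| \leq \alpha$, so
    \[
        \frac{\pi_S(t)}{\pi_S(a)} \geq (1 - 2\alpha)^{d-1} > 1 - \frac{1}{k} \geq \frac{j_t}{j_a}.
    \]
    The hyperplane passes strictly above these points as well, and all of this remains true for small $\zeta$. So each $S$ gives a facet containing $p_a$, which must be new. Summing over $a$ gives $\Omega(k^{\lceil d/2 \rceil})$ facets. The run is strict, so Lemma~\ref{lem:precision} finishes the proof.
\end{proof}

\subsection{First Fit in Three Dimensions}

First fit may send points to the lid, so it needs a different construction. We use that it can store a point at a facet that the point is only barely above.

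\begin{theorem}\label{thm:first}
    Let $d = 3$. Suppose Quickhull uses first fit, with a listing rule that lists the new facets of each step counterclockwise around the processed point, from a starting facet of its choice. For each of the queue, the stack and farthest-first, there are inputs of logarithmic precision on which Quickhull creates $\Omega(n^2)$ facets.
\end{theorem}

\begin{proof}[Proof sketch]
    We hold back a point $p$ until a rim is finished, so that $p$ creates a long fan of facets. Close to $p$ we place points $a_1, a_2, \dots$ that are above ever larger nested intervals of the fan. First fit stores each at one end of its own interval. If they are processed from the inside out, each rebuilds its whole interval. The stack and farthest-first take this order. The queue would take the opposite one, so we reverse it with a second fan on the other side of the rim.
\end{proof}

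\begin{proof}
    Fix a labelled tetrahedron $\Delta$ and call its facets $X, Y, U, W$ in list order. Name the vertices so that
    \[
        X = r_0uw, \qquad Y = r_kuw, \qquad U = r_0r_ku, \qquad W = r_0r_kw.
    \]
    Place the origin close to the barycentre of $X$, and take parameters
    \[
        h \gg \delta \gg \rho_X \gg \epsilon \gg \epsilon' \gg \epsilon''.
    \]
    The input contains a rim on $r_0r_k$, and a point $p$ of height $h$ whose foot is the midpoint of $r_0w$. Let $m = k/8$, and let $c$ be an index with $m \leq c \leq k-m$, to be fixed below. For $j = 1, \dots, m$, let $y_j$ have the same foot as $r_c$ and a height that is larger by $\delta\,(j(j-1) + 1/j)$. The $y_j$ are not input points. The input contains
    \[
        a_j = p + \epsilon' (y_j - p).
    \]
    We use the same parameters and the same tie-breaking map for every $c$.

    \emph{Until $p$ is processed.} First fit sends the rim to $U$ and $p$ to $X$. The $a_j$ are above the same facets as $p$, so they stay in its outside set. They are closer than $p$ to any facet over $X$ that holds them, because the $y_j$ are below such facets. Hence the history up to and including the step that processes $p$ does not depend on $c$.

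    For each schedule we will make sure that the rim is finished before $p$ is processed. By Lemma~\ref{lem:rim}, $p$ then creates the consecutive facets $W_i = p\,r_ir_{i+1}$ for $0 \leq i < k$, the facet $p\,r_kw$, and two facets over $X$. The signed distance from $a_j$ to any of these is $\epsilon'$ times that of $y_j$. The point $y_j$ is strictly below the last three: for $p\,r_kw$ because $\delta \ll h$, and for the others because its foot is not in $X$. Its gap over $W_{c+i}$ is
    \begin{equation}\label{eq:gap}
        \delta \left( j(j-1) + 1/j - i(i+1) \right).
    \end{equation}
    So $a_j$ is above exactly $W_{c-j}, \dots, W_{c+j-1}$.

    Since the list is cyclic, the indices split into at most two intervals, in each of which the $W_i$ are listed monotonically. We will choose $c$ so that $c-m, \dots, c+m-1$ lie in one of them. Then first fit assigns $a_j$ to a facet $F_j$, which is $W_{c-j}$ for all $j$ or $W_{c+j-1}$ for all $j$. These facets are listed in the order $F_m, \dots, F_1$.

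    \emph{Stack.} As $U$ is listed after $X$, the rim is finished before $X$ is selected. After $p$, the stack holds $F_1, F_2, \dots, F_m$ from the top down.

    \emph{Farthest-first.} Unprocessed rim points have gap at least $\delta$ over their facets, which lie over $U$ or $W$. The distance from $p$ to $X$ is about $\epsilon \rho_X h$, which is smaller. So the rim is finished first. By \eqref{eq:gap} and Lemma~\ref{lem:lift}, the distance from $a_j$ to $F_j$ is $(1 + O(\epsilon))\, \epsilon' \epsilon \rho_W \delta / j$. The facets again have priority $F_1, F_2, \dots, F_m$.

    \emph{Queue.} Here we add a chain of length $L+1$ in $X$ towards $r_0w$, with cargo $p$. We also add a chain of length $L$ in $Y$ towards $r_ku$, whose cargo is a point $p'$ of height $h$ over the midpoint of $r_ku$. Finally, for $0 \leq i < k$, we add
    \[
        g_i = b_i + \epsilon'' \left( b_i - \frac{p + w}{2} \right), \qquad \text{where } b_i = \frac{r_i + r_{i+1}}{2}.
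    \]
    Until $r_ir_{i+1}$ is a chord, $g_i$ is above the same facets as the rim points over the chord that spans it, and it is closer than the middle one. So it follows the bisection without changing it. After that, $g_i$ is strictly below every facet that does not contain $r_ir_{i+1}$. It is above a facet that does contain $r_ir_{i+1}$ precisely when $(p+w)/2$ is below. Thus $g_i$ is below $w\,r_ir_{i+1}$, and above $u\,r_ir_{i+1}$, $U_i := p'r_ir_{i+1}$ and $W_i$.

    Give the first four facets generation $0$, and give new facets the generation of the selected facet plus one. The queue works through the generations in order. Within each it takes the descendants of $X$, then those of $Y$, then those of $U$. By Lemmas~\ref{lem:chain} and~\ref{lem:rim} the run is as follows.
    \begin{enumerate}
        \item Generations $0$ to $L-1$ finish the rim and leave $g_i$ at $u\,r_ir_{i+1}$.
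        \item In generation $L$, the point $p'$ is processed before these facets get their turn. It replaces them with the $U_i$, and $g_i$ moves to $U_i$.
        \item Generation $L+1$ begins with $p$, which creates the $W_i$.
        \item The rest of generation $L+1$ processes the $g_i$ in the list order of the $U_i$. Each $g_i$ splits $U_i$ and $W_i$ in two. If $W_i$ holds some $a_j$, that point moves to one of its halves, at the back of the queue. We now call this half $F_j$.
    \end{enumerate}
    As $\epsilon'' \ll \epsilon'$, each $a_j$ is on the same side of both halves as it was of $W_i$.

    The facets $U_i$ and $W_i$ induce opposite orientations on their common edge. So the counterclockwise orders around $p'$ and $p$ run along the rim in opposite directions. The two starting facets cut the indices into at most three intervals. One of these has at least $k/3 \geq 2m$ elements, and we choose $c$ so that it contains $c-m, \dots, c+m-1$. Item 4 then reverses the order of the $F_j$, and the queue holds $F_1, F_2, \dots, F_m$.

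    \emph{Counting.} For all three schedules only the $a_j$ remain, with priority $F_1, F_2, \dots, F_m$. Let $Q$ be the polytope at this moment. Suppose that $a_j$ has just been processed and that the polytope is $CH(Q \cup \{a_j\})$, as is the case for $j=1$. The new facets join $a_j$ to the edges $p\,r_{c-j}$ and $p\,r_{c+j}$, and to the at least $2j$ edges along the rim between $r_{c-j}$ and $r_{c+j}$.

    Let $l > j$. The point $a_j$ is below $F_l$, so $a_l$ has not been moved. All new facets have normals close to $\nu_W$, and $a_l - a_j$ is a positive multiple of the vector $r_c$. So $a_l$ is strictly above all of them. The next step therefore processes $a_{j+1}$, deletes every facet containing $a_j$, and yields $CH(Q \cup \{a_{j+1}\})$.

    In total at least $\sum_{j \leq m} 2j > k^2/64$ facets are created, from $O(k)$ points. The run is strict, and Lemma~\ref{lem:precision} applies.
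\end{proof}

\subsection{Higher Dimensions}

For $d \geq 4$ the bound \eqref{eq:conj} is generous when $v$ is large. We therefore let Quickhull build a large polytope while a few points that will cover it wait elsewhere.

\begin{theorem}\label{thm:hide}
    Let $d \geq 4$. For the stack or farthest-first, any listing rule, and any way of assigning points, there are inputs of logarithmic precision with $v \leq d+3$ on which Quickhull creates $\Omega(n^{\lfloor d/2 \rfloor})$ facets.
\end{theorem}

\begin{proof}
    Let $X$ and $Y$ be the first and second listed facets of a simplex $\Delta$. Let $R = X \cap Y$, with barycentre $x_R$, and let $w$ be the vertex of $Y$ outside $R$. Fix a point $p$ slightly above the barycentre of $Y$, so that it is below the other facets and $\Delta$ is the only simplex of maximum volume in $Q_0 = CH(\Delta \cup \{p\})$. Then $T = CH(R \cup \{p\})$ is a facet of $Q_0$. Apply an orientation-preserving affine map that puts $T$ in the hyperplane $x_d = 0$ and $Q_0$ below it. Take $\epsilon \gg \lambda$ and put
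    \[
        q = x_R + \epsilon \left( x_R - \frac{p+w}{2} \right).
    \]
    The point $(p+w)/2$ is below $X$ and $T$, and above $Y$. So $q$ is above $X$ and $T$, and below all other facets of $\Delta$.

    Next we build a cluster over $T$, which we view as a subset of $\mathbb{R}^{d-1}$. For $t \in \{1/k, \dots, k/k\}$ let
    \[
        x(t) = x_T + \alpha\,(t, \dots, t^{d-1}), \qquad h(t) = 1 - \beta t^d,
    \]
    where $x_T$ is the barycentre of $T$ and $\alpha \gg \beta$ are small constants. Let $S$ consist of $\lfloor d/2 \rfloor$ disjoint pairs of consecutive parameters other than $1/k$, together with $1/k$ if $d$ is odd. There is an affine function $\phi$ with
    \[
        \phi(x(t)) - h(t) = \beta \prod_{s \in S} (t-s).
    \]
    The right side is positive at the parameters outside $S$, and $\phi = 1 + O(\beta/\alpha) > 0$ on $T$. So the set $Z$ consisting of the vertices of $T$ and the points $(x(t), h(t))$ has $\Omega(k^{\lfloor d/2 \rfloor})$ upper facets. Perturb these points generically, keeping those facets, so that $Z$ is in general position. Let $\mu > 0$ be the least distance from a point of $Z$ to a hyperplane spanned by $d$ others.

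    Take the vertices of $Q_0$, the point $q$, and the cluster points $(x(t), \lambda h(t))$. For small $\lambda$, the facets just found are facets of the hull of $Q_0$ and the cluster. As $\lambda \ll \epsilon$, the cluster is also interior to $CH(T \cup \{q\})$, so $v \leq d+3$. Among the facets of $\Delta$, the cluster is above $Y$ only, and it is closer to $Y$ than $p$ is. Among the facets of $Q_0$, it is above $T$ only. The input is this set with the last coordinate multiplied by $1/\lambda$, which preserves all these properties.

    Quickhull starts from $\Delta$. It must assign $q$ to $X$ and all other points to $Y$. Selecting $Y$ processes $p$ and moves the cluster to $T$. Later steps on the cluster do not delete $X$, and they only create facets spanned by points of $Z$. It remains to see that $X$ is selected last, for then the hull of $Q_0$ and the cluster is built in full.

    For the stack this holds because $X$ is first in the list. For farthest-first, the stretch does not decrease the distance from $p$ to $Y$, and the cluster points later have distance at least $\mu$ to their facets. An affine function that vanishes on $X$ has value $O(\epsilon)$ at $q$. The first $d-1$ coordinates of its gradient are not all zero and are unaffected by the stretch. So $q$ has distance $O(\epsilon)$ to $X$, which is less than all the others.

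    We have only used nonzero tests, so the argument applies to the input given by Lemma~\ref{lem:precision}.
\end{proof}

The queue does not let a facet wait for long, so we need chains. We treat the random schedule at the same time. Give each facet a waiting time when it is created, and select it when that time has passed, provided it still exists and holds points. Waiting times equal to $1$, with ties resolved in list order, give the queue. Independent exponential waiting times of mean $1$ give the random schedule. By the Chernoff bound, in both cases a sum $\Sigma$ of $J$ waiting times satisfies
\begin{equation}\label{eq:time}
    \Pr\left[\, J/2 \leq \Sigma \leq 2J \,\right] \geq 1 - 2e^{-J/6}.
\end{equation}
We use chains of length $J_i := 8^{i+1} L$, where $k = 2^L$ as before.

\begin{theorem}\label{thm:queue}
    Let $d \geq 4$. For first fit or best fit and any listing rule, there are inputs of logarithmic precision with $v = O(\log n)$ on which the queue creates $\Omega(n^{\lfloor d/2 \rfloor})$ facets. The random schedule does so with probability $1 - O(1/n)$.
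\end{theorem}

\begin{proof}
    Let $m = \lfloor d/2 \rfloor$. Call the first $2m$ listed facets of $\Delta$ by the names $X_1, \dots, X_m, Y_1, \dots, Y_m$, and call the last one $T$. Place the origin so that the distances $\rho$ decrease along the list. Then both assignment rules initially send a point to the first facet that contains its foot. Let $w_i$ be the vertex opposite $X_i$. It is a vertex of the ridge $R_i = Y_i \cap T$.

    Take $h \gg \eta \gg \delta \gg \epsilon$ and generic constants $h_i$ close to $1$. For $i = 1, \dots, m$ the input contains:
    \begin{itemize}
        \item a point $p_i$ of height $\eta h_i$ over the barycentre of $R_i$, and a rim on $w_ip_i$;
        \item a chain of length $J_i$ in $Y_i$ towards $R_i$, whose cargo is $p_i$ and its rim;
        \item a point $q_i$ of height $h$ over the barycentre of $X_i \cap R_i$, a face of dimension $d - 3 \geq 1$;
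        \item a chain of length $J_{m+1}$ in $X_i$ towards $X_i \cap R_i$, whose cargo is $q_i$.
    \end{itemize}
    So $n = \Theta(k)$. The upper hull of $q_i$ and the vertices of $R_i$ is positive on the relative interior of $R_i$. As $\eta \ll h$, the point $p_i$ and its rim are interior to $CH(P)$. Only $O(\log n)$ other points exist, so $v = O(\log n)$.

    Initially each chain shares an outside set with its cargo. The feet of a chain lie in one facet of $\Delta$ only. The feet of $p_i$ and its rim lie in $Y_i$ and $T$ only. So until some $q_i$ is processed, no chain is disturbed and Lemma~\ref{lem:chain} applies to all of them. When the chain in $Y_i$ ends, the next step there processes $p_i$, the highest point of the cargo. This subdivides $R_i$ and makes $w_ip_i$ a coarse edge. These edges are disjoint, and the $h_i$ are generic, so Lemma~\ref{lem:rim} applies. The rim moves to one facet and is bisected, undisturbed as long as no other cargo is being processed.

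    Draw the waiting times for all these steps in advance. Apply \eqref{eq:time} to each chain, and to each of the $O(k)$ paths that follow a chain, then $p_i$, then $L$ levels of bisection. With probability $1 - O(1/n)$, and always for the queue, all these bounds hold. Then $p_i$ is processed after time $J_i/2$, its rim is finished by time
    \[
        2(J_i + L + 1) < 4J_i = J_{i+1}/2,
    \]
    and no $q_i$ is processed before time $J_{m+1}/2$. So the rims are built one after the other, and all are finished before any $q_i$ is processed. Up to that moment the run is strict.

    We count the facets at that moment. Let $\beta_i$ be the barycentric coordinate on $T$ that vanishes on $R_i$, and consider
    \[
        \phi = \eta\, \frac{d-1}{m-1}\, (\beta_1 + \dots + \beta_m).
    \]
    This function equals $\eta$ at the foot of every $p_i$. It is positive at the $m$ vertices opposite the $Y_i$, and zero at the other $d-m$ vertices of $T$, which include $w_1, \dots, w_m$. The matrix of the values of the $\beta_i$ at the feet of the $p_j$ has zero diagonal and all other entries $1/(d-1)$, so it is invertible for $m \geq 2$. Hence the $p_i$ and these $d-m$ vertices span a coarse cell if all $h_i = 1$, and therefore also for $h_i$ close to $1$. This cell contains all $m$ edges $w_ip_i$. By Lemma~\ref{lem:rim} it has been split into $k^m$ facets. Lemma~\ref{lem:precision} finishes the proof.
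\end{proof}

The same timing gives a bound in three dimensions that needs no assumption on the listing rule. It counts tests, for an implementation that scans the new facets as the pseudocode of~\cite{Barber96} does.

\begin{theorem}\label{thm:tests}
    Let $d = 3$, and suppose a point is discarded only after it has been tested against every new facet. For first fit or best fit and any listing rule, there are inputs of logarithmic precision on which the queue performs $\Omega(n^2)$ orientation tests. The random schedule does so with probability $1 - O(1/n)$.
\end{theorem}

\begin{proof}
    Take $\Delta$, the rim and $p$ from the proof of Theorem~\ref{thm:first}, but let the distances $\rho$ decrease along the list. Add $k$ points with the same foot as $p$ and heights $ih/(k+1)$, $i = 1, \dots, k$. Together with $p$ they form the cargo of a chain of length $J_2$ in $X$ towards $r_0w$. Every rim point is processed after at most $L \leq J_1$ waiting times. By \eqref{eq:time}, with the stated probability the rim is finished by time $2J_1 < J_2/2$, before $p$ is processed. Then $p$ creates more than $k$ facets, and all $k$ points under it are discarded in that step. Lemma~\ref{lem:precision} applies as before.
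\end{proof}

\subsection{Discussion}

Some restriction on the rules is necessary in Theorems~\ref{thm:hide} and~\ref{thm:queue}. Put the origin inside the first simplex, and assign each point to the facet through which the segment from the origin to that point leaves $Q$. Select the facet $F$ whose farthest point $p$ maximises $d(p,F)/d(0,F)$. Then $p$ maximises the convex function $x \mapsto \min\{s \geq 0 : x \in sQ\}$ over $P$, so in general position it is a vertex of $CH(P)$. This variant takes at most $v$ steps and creates $O(v^{\lceil d/2 \rceil})$ facets.

The conjecture is sometimes quoted with the number of processed points in place of $v$. Our three-dimensional results refute that weaker statement too. They are not caused by degeneracy or by rounding errors. By the proof of Lemma~\ref{lem:precision}, they persist when the points move by a fraction $n^{-C}$ of the largest coordinate, for a constant $C$. They also persist in floating point arithmetic with $O(\log n)$ bits, enough to evaluate the tests exactly.

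Our results are asymptotic. The constant in the number of bits is large, and we do not claim that these inputs are slow in double precision. Production codes also approximate the largest simplex, search for facets heuristically and merge facets, none of which we model.

\section{Related and Future Work}

Barber et al.~\cite{Barber96} prove the bounds \eqref{eq:conj}, with the number of processed points in place of $v$, for runs that satisfy two balance conditions. One of these bounds the average number of new facets per step. Theorems~\ref{thm:best} and~\ref{thm:first} show that logarithmic precision does not enforce it. The rules we study are modelled on their pseudocode and on the options of Qhull~\cite{Qhull}.

The closest lower bound we know is by Goodrich and Kitagawa~\cite{Goodrich24}, who make older planar constructions explicit. They obtain $\Omega(nv)$ time from the points $(2^i, 4^i)$, and note that these have floating point representations of $O(\log n)$ bits. If exponent bits count as precision, their example already contradicts \eqref{eq:conj}. With integers of $O(\log n)$ bits it is limited to $v = O(\log n)$ and gives $\Omega(n \log n)$, which exceeds \eqref{eq:conj} by a factor $\log n / \log\log n$. We are not aware of an earlier lower bound beyond $n \log n$ in three dimensions for such integers. Our chains are their parabola, used as a delay.

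Avis et al.~\cite{Avis97} and Bremner~\cite{Bremner99} construct polytopes on which incremental algorithms build far more facets than the output has, in Bremner's case for every insertion order. Those results compare against the true number of facets, whereas \eqref{eq:conj} allows the maximum number for $v$ vertices. It is folklore that a freely chosen insertion order can be quadratic in three dimensions. Our task was to make Quickhull choose such an order itself. Fixing the heights during the run in Theorem~\ref{thm:best} follows McIlroy's adversary for Quicksort~\cite{McIlroy99}. The facet counts on the moment curve are instances of Gale's evenness condition~\cite{Ziegler95}, and Lemmas~\ref{lem:lift} and~\ref{lem:rim} adapt standard facts on regular subdivisions~\cite{DeLoera10}.

Other algorithms do not have these problems. In three dimensions, inserting the points in random order takes expected time $O(n \log n)$~\cite{Clarkson89}, and Chan's algorithm takes $O(n \log v)$~\cite{Chan96}. We leave open whether some assignment rule and schedule make three-dimensional Quickhull nearly linear at logarithmic precision. We also do not know how many facets the random schedule can create there, as Theorem~\ref{thm:tests} only counts tests.

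\section{Conclusion}

Integer coordinates of $O(\log n)$ bits keep the recursion of planar Quickhull shallow, but they give no comparable protection in higher dimensions. In the model of Subsection~\ref{subsec:quickhull}, with first fit or best fit and with a queue, a stack or farthest-first, Quickhull can create $\Omega(n^2)$ facets in three dimensions when new facets are listed counterclockwise. For $d \geq 4$ it can create $\Omega(n^{\lfloor d/2 \rfloor})$ facets on the way to a hull with $O(\log n)$ vertices. For all these variants the conjecture of Barber, Dobkin and Huhdanpaa is false, so a proof that they are fast must assume more about the input than its precision.

\end{document}
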